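# An Exponential Label Lower Bound for Transport-based Off-policy Evaluation of Language Models in Every Fixed Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) in an embedding space has been proposed as a likelihood-free substitute for importance weighting in the off-policy evaluation of language models. We ask how much the best embedding and cost can achieve. Take any behavior policy that gives no response probability above $e^{-S}$, with $S$ large. We construct a random target policy with bounded average $\chi^2$-divergence, and a judge error that is linear in at most $S^2$ features. With $n\le e^S$ labels and any number of unlabeled responses, OT weights remove on average at most a fraction $\log n/S+O(1/\log S)$ of the bias caused by the shift. This holds for every embedding and cost chosen without the labels or the target sample. It also survives entropic smoothing, weight caps and separable convex penalties. On the same instances, importance weighting has the parametric rate, and balancing the feature means reaches any fixed accuracy with $O(S^2)$ samples. We also prove exponential lower bounds for small logit perturbations, for labels in $[0,1]$, and for a bag-of-words model. Finally, we identify an asymptotically optimal cost for our main family of shifts and compute the exact limit for a uniform behavior policy.

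## 1 Introduction

Human labels are often collected on one language model and then needed for its successor. Xiang, Zhang and Cai (2026) address this *off-policy evaluation* problem with OTROPE. It reweights the labeled errors of an automatic judge so that the labeled responses approach the target responses in Wasserstein distance on an embedding space. With $n$ labels and $N$ target responses, they prove the rate $N^{-1/2}+n^{-1/d_0}+N^{-1/d}$, where $d$ and $d_0$ are the ambient and intrinsic dimensions of the embedding. Response length does not appear. This suggests that a good embedding can avoid the exponential cost that long responses impose on importance weights.

Three questions decide how far this idea can go. **First, can a better embedding help?** A lower bound in one metric says nothing about another. **Second, can a better transport problem help?** Caps and penalties couple the target responses, so the weights no longer come from independent matches. **Third, is any obstacle shared by all estimators?** If so, it would be no argument against transport.

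We answer all three negatively, for embeddings chosen without the labels or the target sample. The reason is that a target response can redirect only its own mass $1/N$, and only to one of $n$ labeled responses. This conveys about $\log n$ nats per response, too little to transmit a shift spread over many independent choices.

Our **contributions** are three-fold:

- Structurally, we show that OT weights with any cost and any separable convex regularization change by a probability vector times $1/N$ when one target response is added. This reduces their bias to a best-of-$n$ problem.
- As a lower bound, we show that these weights need exponentially many labels for *every* behavior policy of high min-entropy, on shifts where importance weighting and mean balancing are efficient.
- As a converse, we show that matching under the Fisher kernel is asymptotically optimal among these weights for our main family. For uniform policies we find the exact fraction of bias it removes.

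**Related Work.** Unregularized OT weights are nearest-neighbor weights (Reygner and Touboul, 2022; Lang et al., 2026). Their rates in a given metric and fixed dimension are studied by Abadie and Imbens (2006), Portier et al. (2023) and Viel et al. (2025), and Viel (2026) gives minimax lower bounds. The fraction of bias removed is the classical criterion of Rubin (1976). Importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018). We know of no earlier exponential separation between it and transport weights that holds for all costs at once.

Our proof adapts the fingerprinting, or score attack, method from privacy (Bun et al., 2014; Cai et al., 2023). Lemma 3.1 is a monotonicity property of convex network flows in the tradition of Shapley (1962) and Granot and Veinott (1985). The binomial limit in Theorem 4.6 is a standard random-coding computation (Dembo and Kontoyiannis, 2002). Our targets resemble watermarked models (Kirchenbauer et al., 2023). The contrast between fitting each target unit and fitting their average also appears for synthetic controls (Ben-Michael et al., 2022).

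## 2 Preliminaries

**Problem Setup.** Let $P$ and $Q$ be the laws of a prompt–response pair under the behavior and target policies, with a common prompt distribution. We observe independent samples $z_1,\dots,z_n\sim P$ and $u_1,\dots,u_N\sim Q$, and the labels $g^*(z_i)$. A judge $\widehat g$ with $|\widehat g|\le1$ is fixed in advance, and $r=g^*-\widehat g$ is its residual. The estimand is $V^*=\mathbb E_Q g^*$. Weights $w\in\mathbb R^n$ define

$$\widehat V_w=\frac1N\sum_{j=1}^N\widehat g(u_j)+\sum_{i=1}^n w_i\,r(z_i).$$

We write $\Delta_n$ for the probability simplex, $|\cdot|$ for the Euclidean norm and $\mathbf e_v$ for a standard basis vector.

**PPI and DR Estimators.** Prediction-powered inference (PPI; Angelopoulos et al., 2023) takes $w_i=1/n$. The doubly robust (DR) estimator takes $w_i=\rho(z_i)/n$, where $\rho=dQ/dP$.

**Transport Estimators.** Let $w_i=\sum_j\Gamma_{ij}$, where $\Gamma\ge0$ solves

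$$\min_\Gamma\ \sum_{i,j}\big\{c(z_i,u_j)\Gamma_{ij}+\Omega(\Gamma_{ij})\big\}+\sum_i\Psi_i(w_i)\quad\text{subject to}\quad\sum_i\Gamma_{ij}=\frac1N\ \text{ for all }j.\tag{1}$$

The cost $c$ is any real function. The penalties $\Omega,\Psi_i:[0,1]\to\mathbb R\cup\{+\infty\}$ are convex, lower semicontinuous and zero at $0$. We assume that the minimum is finite and take the minimizer of least Euclidean norm.

OTROPE is the case $\Omega=\Psi_i=0$, with $c$ a distance between embeddings. Other choices give entropic smoothing, $k$-nearest-neighbor matching, matching without replacement and penalized source marginals.

## 3 Transport Weights under Small Shifts

We first show the obstruction for one embedding in Section 3.1. Sections 3.2 and 3.3 then define the weights and shifts that our results cover.

### 3.1 Toy Example

Let a behavior response consist of $H$ fair signs. Under the target, let sign $h$ have mean $\theta_h$, where $|\theta|=1$, and let $r(z)=\langle\theta,z\rangle$. The correction should equal $1$. The shift is mild, since $\mathbb E_P\rho^2=\prod_h(1+\theta_h^2)\le e$.

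By symmetry, the Hamming-nearest labeled response to $u$ has mean $\beta u$, where

$$\beta=\mathbb E\max_i\langle u,z_i\rangle/H\le\sqrt{2\log n/H}.$$

The expected correction is therefore $\beta$, however large $N$ is. For $H=400$ and $n=1600$ it is below $0.2$.

### 3.2 Incremental Weights

A weight rule is *label-free* if it is a function of $z_1,\dots,z_n$, $u_1,\dots,u_N$ and an independent random seed. It may use full knowledge of $P$, the judge and the family of possible targets.

**Definition 1.** A label-free rule is *incremental* if $w\in\Delta_n$ and, for each $j$, there is a label-free vector $w^{(j)}$ that does not depend on $u_j$ and satisfies $N(w-w^{(j)})\in\Delta_n$.

**Lemma 3.1.** *Let $c$, $\Omega$ and $\Psi_i$ depend arbitrarily on $P$, the judge, $z_1,\dots,z_n$ and the seed, but not on the labels or the target sample. Then the weights in (1) are incremental.*

Every rule $w=N^{-1}\sum_j\nu(u_j)$ with $\nu(u)\in\Delta_n$ chosen in this way is also incremental. This includes matching with other tie-breaking rules and nonnegative kernel smoothers. The proof of the lemma is in Appendix A.1.

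### 3.3 The Family of Targets

**Assumption 1 (Uncertain Choices).** There are $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_H$, with the prompt $\mathcal F_0$-measurable, and $\mathcal F_h$-measurable variables $y_h\in\{1,\dots,K\}$. The conditional laws $p_h=P(y_h=\cdot\mid\mathcal F_{h-1})$ satisfy $\max_vp_h(v)\le\bar p<1$.

For example, suppose every response passes through at least $H$ positions where no token has probability above $\bar p$. Then $y_h$ can be the token at the $h$-th such position. The dependence between tokens is unrestricted.

Fix $\tau>0$, put $s=\tau/\sqrt H$, and draw $\theta\sim N(0,s^2I_{HK})$. Define the target $Q_\theta=\rho_\theta P$ by

$$Z_h=\sum_vp_h(v)e^{\theta_{hv}},\qquad q_h(v)=\frac{p_h(v)e^{\theta_{hv}}}{Z_h},\qquad\rho_\theta=\prod_{h=1}^H\frac{e^{\theta_{h,y_h}}}{Z_h}.$$

In the token example, the target adds $\theta_h$ to the logits at the $h$-th uncertain position. The features and residual are

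$$\phi=(\mathbf e_{y_h}-p_h)_{h\le H},\qquad r_\theta=\langle\theta,\phi\rangle/\tau.$$

From now on, $\mathbb E$ averages over $\theta$, the samples and the seed. We have $\mathbb E\,\mathbb E_P\rho_\theta^2\le e^{4\tau^2}$, by (7) below.

Since $\mathbb E_Pr_\theta=0$, PPI has bias $-B(\theta)$, where $B(\theta)=\mathbb E_{Q_\theta}r_\theta$. Put $\bar B=\mathbb EB(\theta)$. The *fraction of bias removed* by $w$ is

$$\gamma(w)=\mathbb E\sum_iw_i\,r_\theta(z_i)\Big/\bar B,\qquad\text{so that}\qquad\mathbb E|\widehat V_w-V^*|\ge(1-\gamma(w))\bar B.\tag{2}$$

## 4 Theoretical Results

We first bound $\gamma$ for all incremental weights. We then show that the bound is attained and that other weights avoid it.

### 4.1 Limitations of Transport Weights

The first lemma applies to any family $Q_\theta=\rho_\theta P$ with $\theta\sim N(0,s^2I)$, a bounded feature map $\phi$, and a continuous, uniformly bounded score $\psi_\theta=\nabla_\theta\log\rho_\theta$. Let $u\sim Q_\theta$ and $k(u,z)=\langle\psi_\theta(u),\phi(z)\rangle$.

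**Lemma 4.1 (Best-of-$n$ Bound).** *We have $\bar B=(s^2/\tau)\,\mathbb Ek(u,u)$. For bounded label-free $w$ and $w^{(j)}$, with $w^{(j)}$ not depending on $u_j$,*

$$\mathbb E\sum_iw_ir_\theta(z_i)=\frac{s^2}\tau\sum_{j}\mathbb E\sum_i(w_i-w_i^{(j)})\,k(u_j,z_i).\tag{3}$$

*Hence, if $\bar B>0$, incremental weights satisfy $\gamma(w)\le\mathbb E\max_ik(u,z_i)\big/\mathbb Ek(u,u)$.*

The embedding and the cost have disappeared from the last bound. Full correction requires some labeled response to resemble a target response, on average, as much as that response resembles itself.

**Theorem 4.2 (Lower Bound for Every Embedding).** *Under Assumption 1, $\tau e^{-s^2}(1-\bar p)\le\bar B\le\tau$. For all $n$ and $N$, every incremental rule satisfies*

$$\gamma(w)\le\frac{e^{s^2}}{1-\bar p}\min\left\{\sqrt{\frac{2\log n}H},\ \ \bar p+\frac{H^{-1}\log n+e^{s^2}}{\log(1/\bar p)}\right\}.\tag{4}$$

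*More generally, bounded label-free weights, possibly signed, with $N\|w-w^{(j)}\|_1\le\Lambda$ for all $j$ satisfy*

$$\gamma(w)\le\frac{e^{s^2}}{1-\bar p}\,\Lambda\sqrt{\frac{2\log(2n)}H}.\tag{5}$$

For fixed $\tau$ and $\bar p$, halving the bias thus takes $e^{\Omega(H)}$ labels. The proof conditions on $z_1,\dots,z_n$, so choosing the labeled responses by hand, without knowing $\theta$, does not help.

There is no conflict with the theorems of Xiang et al. On a finite sample space, their three assumptions hold here with the embedding $\phi$. Theorem 4.2 says that no fixed embedding brings on their asymptotic regime before $n$ is exponential in $H$. Their controlled experiment lies outside our bound because its embedding contains the direction of the shift.

**Corollary 4.3 (Every High-Entropy Policy).** *There are absolute constants $S_0$ and $C$ with the following property. Suppose $S\ge S_0$ and, given any prompt, every response has behavior probability at most $e^{-S}$. Then Assumption 1 holds with $HK\le S^2$, in such a way that for $\tau=1$ we have $\bar B\ge1/2$ and*

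$$\gamma(w)\le\frac{\log n}S+\frac C{\log S}$$

*for every incremental rule with $n\le e^S$.*

Removing nearly all the bias therefore takes $e^{(1-o(1))S}$ labels. For a uniform policy, this is the scale at which target responses appear verbatim in the labeled sample.

The effect does not depend on the residual being unbounded.

**Corollary 4.4 (Bounded Labels).** *Under Assumption 1, there are $c_0,C_0>0$, depending only on $\bar p$, such that the following holds for $\widehat g\equiv1/2$. For every incremental rule with $n+1\le e^{c_0H}$, there are a target with $\mathbb E_P\rho^2\le C_0$ and labels $g^*\in[0,1]$ on which $\widehat V_w$ has mean absolute error at least $c_0$.*

On that instance, importance sampling has mean squared error at most $C_0/n$.

Nor does the effect depend on the shift varying with position. Consider $H$ independent uniform tokens from a vocabulary of size $K\ge2$. Let the target add the same $\theta\sim N(0,s^2I_K)$ to the logits at every position, with $s=\tau/\sqrt H$. Let $\phi$ be the vector of word counts minus $H/K$, and let $r_\theta=\langle\theta,\phi\rangle/\tau$.

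**Theorem 4.5 (Bag of Words).** *In this model, suppose $s^2\max\{1,\log K\}\le1$, and put $L=H\log(1+K/H)$. Then $\mathbb E\,\mathrm{KL}(Q_\theta\|P)\le\tau^2$ and $\bar B\ge\tau/(2e)$. Every incremental rule with $2\le n\le e^L$ satisfies $\gamma(w)\le25\sqrt{\log n/L}$.*

Proofs are in Appendices A.2–A.5.

### 4.2 The Optimal Cost and Its Exact Rate

We return to the family of Section 3.3. Let $w^{\mathrm F}$ solve (1) without penalties and with cost $c(z,u)=-\langle\phi(z),\phi(u)\rangle$. This is matching under an unwhitened Fisher kernel (Jaakkola and Haussler, 1998).

**Theorem 4.6 (Sharpness).** *(i) Under Assumption 1, every incremental rule satisfies*

$$\gamma(w)\le\gamma(w^{\mathrm F})+\frac{2se^{s^2}}{1-\bar p}.$$

*(ii) Let $y_1,\dots,y_H$ be independent uniform tokens from $K$ values. Then $w^{\mathrm F}$ is OTROPE with the one-hot embedding. For every $\theta$, its expected correction is $\beta B(\theta)$, where*

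$$\beta=\frac{H^{-1}\,\mathbb E\max_{i\le n}A_i-1/K}{1-1/K},\qquad A_i\overset{\text{iid}}\sim\mathrm{Bin}(H,1/K).$$

*(iii) In the setting of (ii), fix $\tau$ and let $H\to\infty$, with suprema taken over incremental rules. If $K$ is fixed and $H^{-1}\log n\to R\in[0,\log K]$, then*

$$\sup_w\gamma(w)\to\frac{a_R-1/K}{1-1/K},$$

*where $a_R\in[1/K,1]$ solves $\mathrm{KL}(\mathrm{Ber}(a_R)\,\|\,\mathrm{Ber}(1/K))=R$. If instead $K\to\infty$ and $n\le K^H$, then*

$$\sup_w\gamma(w)=\frac{\log n}{H\log K}+o(1).$$

For fixed $\tau$ and $\bar p$, part (i) says that all other embeddings and penalties together gain at most $O(H^{-1/2})$. Part (iii) shows that the leading constant in the second bound of (4) is exact. The proof is in Appendix A.6.

### 4.3 Weights That Avoid the Bound

Let $w^{\mathrm B}$ minimize $|\sum_iw_i\phi(z_i)-N^{-1}\sum_j\phi(u_j)|$ over $\Delta_n$. This is mean balancing, as in Huang et al. (2006).

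**Proposition 4.7.** *For the family of Section 3.3,*

$$\mathbb E|\widehat V_{\mathrm{DR}}-V^*|\le N^{-1/2}+2e^{4\tau^2}n^{-1/2},$$

$$\mathbb E|\widehat V_{w^{\mathrm B}}-V^*|\le N^{-1/2}+\sqrt{HK}\,\big(6e^{2\tau^2}n^{-1/2}+3N^{-1/2}\big).$$

The balancing weights are label-free and nonnegative. They use only the embedding $\phi$, which the transport weights may use too. For the uniform policy, $\phi$ is the one-hot encoding up to a constant shift, so no likelihoods are involved. Thus the obstacle is the limited influence of each target response, and not nonnegativity or black-box access. The proof is in Appendix A.7.

## 5 Conclusion and Limitation

For every behavior policy of high min-entropy, transport weights in a fixed embedding need exponentially many labels to correct shifts that are otherwise easy. By (5), a label-free remedy must let single target responses move the weights by much more than their own mass.

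Our lower bounds concern a fixed judge and the exact program (1), which includes the program that defines OTROPE. They do not cover embeddings fitted to the labels or the target sample, such as PCA on the pooled data. The incremental bounds also do not cover the numerical scheme of Xiang et al., which optimizes only the transport part of a Sinkhorn objective. The hard targets are constructed, and we make no claim about how often real model updates resemble them.

## Appendix A: Theoretical Analysis

We use three elementary facts. The first is that, for $\lambda>0$,

$$\mathbb E\max_iY_i\le\lambda^{-1}\log\sum_i\mathbb Ee^{\lambda Y_i}.\tag{6}$$

The other two concern the family of Section 3.3. Jensen's inequality gives $\log Z_h\ge\langle p_h,\theta_h\rangle$, so $\rho_\theta\le e^{\langle\theta,\phi\rangle}$. Since $|\phi|^2\le2H$, for each fixed $z$ and $m>0$,

$$\mathbb E\rho_\theta(z)^m\le e^{m^2\tau^2},\qquad\mathbb Er_\theta(z)^4\le12.\tag{7}$$

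Finally, under $Q_\theta$ the variable $y_h$ has conditional law $q_h$ given $\mathcal F_{h-1}$. The restriction of $Q_\theta$ to $\mathcal F_{h-1}$ depends only on $\theta_1,\dots,\theta_{h-1}$. Hence, under the joint law of $(\theta,u)$, the block $\theta_h$ is independent of $\mathcal F_{h-1}$. The score has blocks $\psi_h=\mathbf e_{y_h}-q_h$.

### A.1 Proof of Lemma 3.1

Let $\Gamma'$ solve (1) with the mass of column $j$ changed to zero, and let $w^{(j)}$ be its row sums. This problem does not involve $u_j$. Its minimum is finite, because deleting a column preserves a finite objective. Since $\sum_i(w_i-w_i^{(j)})=1/N$, it suffices to prove $w^{(j)}\le w$ coordinatewise.

Add $\delta\sum_{i,l}\Gamma_{il}^2$ to both objectives. As $\delta\downarrow0$, the minimizers converge to the least-norm minimizers. We may therefore assume that $\Omega$ is strictly convex on its domain.

Put $D=\Gamma-\Gamma'$, and suppose some row $i_0$ of $D$ has negative sum. Draw an arc from row $i$ to column $l$ if $D_{il}<0$, and from column $l$ to row $i$ if $D_{il}>0$. Then:

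- Row $i_0$ has an outgoing arc, and column $j$ has no incoming arc.
- Every other column has sum zero, so it has an outgoing arc if it has an incoming one.
- A row with nonpositive sum has an outgoing arc if it has an incoming one.

Following arcs from $i_0$ gives either a simple cycle or a simple path ending at a row with positive sum. Let $E_{il}=\operatorname{sign}D_{il}$ on its arcs, and $E_{il}=0$ elsewhere. The matrix $E$ has zero column sums and vanishes on column $j$. Each nonzero row sum of $E$ has the sign of the corresponding row sum of $D$.

For small $\varepsilon>0$, the plans $\Gamma-\varepsilon E$ and $\Gamma'+\varepsilon E$ are feasible for their respective problems. Every affected pair of entries, and every affected pair of row sums, moves closer together while keeping its total. By convexity the sum of the two objectives decreases, and by strict convexity of $\Omega$ it decreases strictly. This contradicts optimality. $\square$

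### A.2 Proof of Lemma 4.1

Differentiating under the integral shows that $\theta\mapsto\mathbb E_{Q_\theta}\phi$ has divergence $\mathbb E_{Q_\theta}k(u,u)$. Gaussian integration by parts gives the formula for $\bar B$.

Condition on $z_1,\dots,z_n$ and the seed, which are independent of $\theta$. Let $F_i(\theta)=\mathbb E[w_i\mid\theta]$. Given $\theta$, the score $\psi_\theta(u_j)$ has mean zero and is independent of $w^{(j)}$. Therefore

$$\nabla F_i(\theta)=\sum_j\mathbb E[w_i\psi_\theta(u_j)\mid\theta]=\sum_j\mathbb E[(w_i-w_i^{(j)})\psi_\theta(u_j)\mid\theta].\tag{8}$$

Integration by parts gives $\mathbb EF_i(\theta)\langle\theta,\phi(z_i)\rangle=s^2\,\mathbb E\langle\nabla F_i(\theta),\phi(z_i)\rangle$. Summing over $i$ proves (3).

For incremental weights, the inner sum in (3) is at most $N^{-1}\max_ik(u_j,z_i)$. This proves the last claim. $\square$

### A.3 Proof of Theorem 4.2

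**Denominator.** Given $\theta$ and $\mathcal F_{h-1}$, the mean of $\langle\psi_h(u),\phi_h(u)\rangle$ is

$$1-|q_h|^2=\sum_{v\ne v'}q_h(v)q_h(v').$$

Average over $\theta_h$ with $p_h$ fixed. Jensen's inequality gives $\mathbb E\log Z_h\le s^2/2$, and then

$$\mathbb Eq_h(v)q_h(v')\ge p_h(v)p_h(v')\exp(-2\,\mathbb E\log Z_h)\ge e^{-s^2}p_h(v)p_h(v').$$

Since $1-|p_h|^2\ge1-\bar p$, we obtain

$$He^{-s^2}(1-\bar p)\le\mathbb Ek(u,u)\le H.\tag{9}$$

The bounds on $\bar B$ follow because $s^2/\tau=\tau/H$.

**First numerator bound.** Fix $z$ and $\theta$. The term $\langle\psi_h(u),\phi_h(z)\rangle$ is the $y_h(u)$-th entry of $\phi_h(z)$ minus its conditional mean. These entries lie in $[-1,1]$. Hoeffding's lemma, applied successively, gives $\mathbb Ee^{\lambda k(u,z)}\le e^{\lambda^2H/2}$ for all real $\lambda$. By (6),

$$\mathbb E\max_ik(u,z_i)\le\sqrt{2H\log n}.\tag{10}$$

The same argument bounds the maximum of the positive parts with $\log(n+1)$ in place of $\log n$. It bounds the maximum of the absolute values with $\log(2n)$, which together with (3) and (9) proves (5).

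**Second numerator bound.** Expand the inner product and drop its two nonpositive terms:

$$\langle\psi_h(u),\phi_h(z)\rangle\le\mathbf 1\{y_h(u)=y_h(z)\}+\langle q_h(u),p_h(z)\rangle\le\mathbf 1\{y_h(u)=y_h(z)\}+\bar p.$$

Averaged over $\theta_h$, the conditional probability of any value $v$ of $y_h(u)$ is at most

$$p_h(v)\,\mathbb Ee^{\langle\theta_h,\mathbf e_v-p_h\rangle}\le\bar p\,e^{s^2}.$$

Hence the number $A$ of agreements between $u$ and a fixed $z$ satisfies

$$\mathbb Ee^{\lambda A}\le\exp\{H\bar pe^{s^2}(e^\lambda-1)\}.$$

Taking $\lambda=\log(1/\bar p)$ in (6) gives

$$\mathbb E\max_ik(u,z_i)\le H\bar p+\frac{\log n+He^{s^2}}{\log(1/\bar p)}.$$

Together with (9), (10) and Lemma 4.1, this proves (4). $\square$

### A.4 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** Take $K=\lceil S\rceil$ and $H=\lfloor(S-\log2)/\log K\rfloor$. Then $e^{-S}\le K^{-H}/2$, and $HK\le S^2$ for large $S$.

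For each prompt, list the responses in a fixed order. Assign a response to cell $\lfloor K^HF\rfloor$, where $F$ is the probability of the responses before it. Every cell has probability within $e^{-S}$ of $K^{-H}$, and hence between $K^{-H}/2$ and $3K^{-H}/2$.

Let $y_1,\dots,y_H$ encode the base-$K$ digits of the cell. Let $\mathcal F_h$ be generated by the prompt and the first $h$ digits. Assumption 1 then holds with $\bar p=3/K$.

For $\tau=1$, we have $s^2=O(\log S/S)$ and $H\log(1/\bar p)=S\{1-O(1/\log S)\}$. Substituting into Theorem 4.2 and using $\log n\le S$ proves the claim. $\square$

**Corollary 4.4.** Take $\tau=1$ and $b=(1-\bar p)/e$, so that $\bar B\ge b$. Let $f$ clip its argument to $[-M,M]$. Then $|t-f(t)|\le t^2/(4M)$.

By (7) and Cauchy–Schwarz, $\mathbb Er_\theta(u)^2\le\sqrt{12}\,e^2$. For $M=\sqrt{12}\,e^2/b$, it follows that $\mathbb Ef(r_\theta(u))\ge3b/4$.

We use the Gaussian covariance identity (Bobkov et al., 2001). For Lipschitz $F,G$ and an independent copy $\theta'$ of $\theta$,

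$$\operatorname{Cov}(F(\theta),G(\theta))=s^2\int_0^1\mathbb E\big\langle\nabla F(\theta),\nabla G\big(t\theta+\sqrt{1-t^2}\,\theta'\big)\big\rangle\,dt.$$

Condition as in Appendix A.2, and apply this to $F_i$ and $G_i(\theta)=f(\langle\theta,\phi(z_i)\rangle)$. Since $f$ is odd, $\mathbb EG_i=0$. Almost everywhere, $\nabla G_i$ is $\phi(z_i)$ times a number in $[0,1]$. By (8), the incremental property and the positive-part version of (10),

$$\mathbb E\sum_iw_if(r_\theta(z_i))\le\frac1H\,\mathbb E\max_ik(u,z_i)_+\le\sqrt{2c_0}\le\frac b4,$$

provided $c_0\le b^2/32$.

Set $g^*=1/2+f(r_\theta)/(2M)$. The mean absolute error, averaged over $\theta$, is at least $b/(4M)$. The error never exceeds $1$, because $\widehat V_w=\sum_iw_ig^*(z_i)\in[0,1]$.

Let $C_0=8Me^4/b$. By (7) and Markov's inequality, the set of $\theta$ with $\mathbb E_P\rho_\theta^2>C_0$ has probability at most $b/(8M)$. Some $\theta$ outside this set therefore has mean absolute error at least $b/(8M)$. Take $c_0=\min\{b^2/32,\ b/(8M)\}$. $\square$

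### A.5 Proof of Theorem 4.5

Let $q(v)\propto e^{\theta_v}$. The score $\psi$ is the count vector minus $Hq$. The computation leading to (9) gives

$$\mathbb Ek(u,u)=H\,\mathbb E(1-|q|^2)\in[H/(2e),\,H],$$

so $\tau/(2e)\le\bar B\le\tau$. As before, $\log\rho_\theta\le\langle\theta,\phi\rangle$. Hence $\mathbb E\,\mathrm{KL}(Q_\theta\|P)\le\tau\bar B\le\tau^2$.

The entries of $\psi(u)$ sum to zero. Thus $k(u,z_i)$ is a sum of $H$ independent, uniformly chosen entries of $\psi(u)$. For $\lambda>0$, the binomial moment generating function gives

$$\mathbb E[e^{\lambda\psi_v(u)}\mid\theta]\le\exp\{Hq_{\max}(e^\lambda-1-\lambda)\},\qquad q_{\max}=\max_vq(v).$$

Apply (6) given $(\theta,u)$, and then Jensen's inequality in $u$. Using $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$, we get

$$\frac1H\,\mathbb E\max_ik(u,z_i)\le\frac{\log n}{H\lambda}+\frac H2(e^\lambda-1)\,\mathbb Eq_{\max}.$$

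Now $Kq_{\max}\le e^G$, where $G=\max_v\theta_v-K^{-1}\sum_v\theta_v$. The function $G$ is $1$-Lipschitz and has mean at most $s\sqrt{2\log K}\le\sqrt2$. Gaussian concentration gives $\mathbb Ee^G\le e^{\sqrt2+1/2}<7$.

Take $\delta=\sqrt{\log n/L}\le1$ and $\lambda=\log(1+\delta K/H)$. By concavity, $\lambda\ge\delta L/H$. The two terms above are then at most $\delta$ and $3.5\delta$. Lemma 4.1 yields $\gamma(w)\le9e\delta\le25\delta$. $\square$

### A.6 Proof of Theorem 4.6

**Part (i).** Let $k_0(u,z)=\langle\phi(u),\phi(z)\rangle$. Then $w^{\mathrm F}=N^{-1}\sum_j\nu(u_j)$, where $\nu(u)$ is uniform on the indices maximizing $k_0(u,z_i)$.

Since the entries of $\phi$ lie in $[-1,1]$,

$$\sup_z|k(u,z)-k_0(u,z)|\le\sum_h\|q_h(u)-p_h(u)\|_1.$$

Pinsker's inequality gives $\|q_h-p_h\|_1^2\le2(\log Z_h-\langle p_h,\theta_h\rangle)$, whose mean is at most $s^2$. The supremum therefore has mean at most $Hs$. By (3),

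$$\gamma(w^{\mathrm F})\,\mathbb Ek(u,u)=\mathbb E\sum_i\nu_i(u)k(u,z_i)\ge\mathbb E\max_ik(u,z_i)-2Hs.$$

Lemma 4.1 and (9) finish the proof.

**Part (ii).** Here $k_0(u,z)$ is the number of agreements minus $H/K$. Maximizing it is the same as minimizing the distance between one-hot encodings.

Given $u$, the agreement counts of the $z_i$ are independent $\mathrm{Bin}(H,1/K)$ variables. Draw a labeled response according to $\nu(u)$. By symmetry, it agrees with $u$ at each position with probability $a=H^{-1}\mathbb E\max_iA_i$, and is otherwise uniform on the remaining tokens. Its feature vector thus has conditional mean

$$\Big(a-\frac{1-a}{K-1}\Big)\phi(u)=\beta\phi(u).$$

Taking the inner product with $\theta/\tau$ and averaging over $u$ proves the claim.

**Part (iii).** By (i) and (ii), $\sup_w\gamma(w)=\beta+O(H^{-1/2})$, uniformly in $K$ and $n$.

Write $I(t)=\mathrm{KL}(\mathrm{Ber}(t)\|\mathrm{Ber}(1/K))$. For integers $m\in[H/K,H]$, the standard binomial estimates are

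$$\frac{e^{-HI(m/H)}}{H+1}\le\Pr(A_1\ge m)\le e^{-HI(m/H)}.$$

For fixed $K$, a union bound and independence show that $\max_iA_i/H\to a_R$ in probability. When $R=0$, the lower side follows from the law of large numbers. Bounded convergence gives the first limit.

If $K\to\infty$, the upper bound is (4). For the lower bound, let $m=\lfloor\log n/\log K\rfloor-1$. The claim is trivial if $m\le0$. Otherwise, some labeled response agrees with $u$ in the first $m$ positions with probability at least $1-e^{-K}$. Hence $a\ge(1-e^{-K})m/H$, which gives the second limit. $\square$

### A.7 Proof of Proposition 4.7

In both estimators, the judge term contributes at most $N^{-1/2}$.

The DR correction is unbiased given $\theta$. By (7) and Cauchy–Schwarz, its average variance is at most $\sqrt{12}\,e^{8\tau^2}/n$. This gives the first bound.

For the second, write $\rho_i=\rho_\theta(z_i)$ and define

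$$\mu=\mathbb E_{Q_\theta}\phi,\qquad\bar\phi=\frac1N\sum_j\phi(u_j),\qquad T=\frac1n\sum_i\rho_i,\qquad D=\sum_i\frac{\rho_i}{nT}\phi(z_i)-\mu.$$

We have $|\phi-\mu|\le\sqrt{8H}$, and so $|D|\le\sqrt{8H}$. Given $\theta$, the vector $TD=n^{-1}\sum_i\rho_i(\phi(z_i)-\mu)$ is an average of independent centered terms, and $T$ has mean one. From $D=TD+(1-T)D$ and (7),

$$(\mathbb E|D|^2)^{1/2}\le2\sqrt{8H}\,e^{2\tau^2}n^{-1/2}.$$

Also $\mathbb E|\bar\phi-\mu|^2\le2H/N$. The weights $\rho_i/(nT)$ belong to $\Delta_n$, so optimality of $w^{\mathrm B}$ gives

$$\Big|\sum_iw_i^{\mathrm B}\phi(z_i)-\mu\Big|\le|D|+2|\bar\phi-\mu|.$$

The error of the correction is at most $|\theta|/\tau$ times the left side. Since $\mathbb E|\theta|^2/\tau^2=K$, Cauchy–Schwarz completes the proof. $\square$
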